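# Which Modes Does Muon Pair? An Assignment Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) trace Muon's advantage to the low Normalized Directional Sharpness (NDS) of its update. Their theory assumes that the gradient is a combination of modes $u_iv_i^\top$, which pair the left and right eigenvectors of a Kronecker-structured Hessian. The Hessian structure does not say which eigenvectors are paired, and the NDS depends on this choice. We show that Muon makes the choice itself, and that it favors sharp directions. First, suppose the Kronecker factors rank their eigenvectors in a common order. From almost every start, constant-step Muon with a lightly damped polar map sorts the two eigenbases against each other. Gradient alignment then holds in the limit, and as the damping vanishes the limiting NDS becomes the *largest* of any orthogonal update. Second, for the exact polar map, the updates always become paired, and they are almost surely sorted unless the gradients degenerate. Third, without a common order, the limiting NDS is at least half the value of a maximum-weight assignment, up to a damping term. The factor one half is sharp, and pairing can fail in this case.

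## 1 Introduction

Muon replaces a matrix gradient by its polar factor (Jordan et al., 2024). Wang et al. (2026) measure the curvature along this update in language models and find it smaller than the curvature along Adam's update. They support the finding with a quadratic model whose Hessian has eigenmatrices $u_iv_j^\top$ and eigenvalues $\Lambda_{ij}$. The gradient is assumed to lie in the span of the paired modes $u_iv_i^\top$, so Muon's NDS is an average of the diagonal entries $\Lambda_{ii}$.

Relabeling the vectors $v_j$ leaves the Hessian unchanged but changes this diagonal. A $d\times d$ block has $d!$ pairings, and their NDS values can differ by a factor of order $d$ or more. A generic gradient respects none of them. This raises two questions.

> 1. *Does Muon create paired modes from a generic start, and which pairing does it choose?*
> 2. *How sharp is its update when the Hessian suggests no natural pairing?*

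For the first question, we consider Hessians whose Kronecker factors share an ordering of their eigenvalues. With a constant step size, Muon ends up oscillating around the minimizer, and we determine the direction of this oscillation. It pairs the sharpest left eigenvector with the sharpest right eigenvector, the second with the second, and so on. With damping, the gradient itself converges to a paired form whose coefficients grow with the curvature. This is the structure that Wang et al. assume.

For the second question, we allow any positive array $\Lambda$. The largest NDS of an orthogonal update is then the value of an assignment problem, and Muon acts as a $1/2$-approximation algorithm for it.

> In this model, Muon's low NDS comes from the orthogonality constraint. Within that constraint, the dynamics move toward the sharpest directions.

## 2 Related Work

**Muon on quadratics.** Gonon et al. (2026) and Kumar (2026) exhibit two-cycles on isotropic quadratics. Shulgin et al. (2026) study line search and relate finite Newton–Schulz iterations to damped polar maps. Jawanpuria et al. (2026) prove that damped maps converge to the minimizer below a step-size threshold, and that the exact map almost never converges. Chen et al. (2026) compute the angle between consecutive updates. These analyses use Hessians that act on one side of the matrix. For a square block, all orthogonal updates then have the same NDS, so no pairing has to be selected. We treat two-sided Hessians, including step sizes above the convergence threshold.

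**Sharpness and oscillation.** Arora et al. (2022) show that normalized gradient descent on a quadratic oscillates along the top eigenvector. This is the closest precedent for our selection theorems. Islamov et al. (2026) define sharpness for a general norm; for the spectral norm it equals $d\,\mathcal S^\star$ in our notation. On quadratics, they show that the unnormalized method diverges above the corresponding threshold from a specially chosen start. Zaika and Shumaylov (2026) study the stability thresholds of that method further. Our results concern the direction that Muon reaches from almost every start.

**Sorting flows and other tools.** Brockett (1991) showed that a gradient flow on the orthogonal group sorts eigenvalues, and Brockett and Wong (1991) applied such flows to assignment problems. Our function $f$ below is of their type. The rank-one case of Proposition A.4 is classical, and its general proof is suggested by the Toda flow (Deift et al., 1983). Our energy is in the spirit of the period-two theorem of Goles and Olivos (1980), and the exclusion of unstable limits follows the scheme of Lee et al. (2019). To our knowledge, the selection of a pairing by Muon and the resulting NDS bounds are new.

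## 3 Preliminaries

**The quadratic model.** Let $n\ge d$ and $\Phi(Y)=\frac12\langle Y-Y^\star,\mathcal H[Y-Y^\star]\rangle$ on $\mathbb R^{n\times d}$. We keep the two structural assumptions of Wang et al.: $\mathcal H[Y]=\sum_{k=1}^rA_kYB_k$, where the $A_k$ share an orthonormal eigenbasis $(u_i)$ and the $B_k$ share an orthonormal eigenbasis $(v_j)$. Writing $a_k^{(i)}$ and $b_k^{(j)}$ for the eigenvalues, we have
$$\mathcal H[u_iv_j^\top]=\Lambda_{ij}u_iv_j^\top,\qquad \Lambda_{ij}=\sum_{k}a_k^{(i)}b_k^{(j)}.$$
We assume that every $\Lambda_{ij}$ is positive. We assume nothing about the gradient.

**Muon.** As in their theory, we set the momentum to zero. In place of their line search we use a constant step $\eta>0$, which matches the nearly constant update norms in their experiments:
$$G_t=\nabla\Phi(Y_t),\qquad Z_t=G_t(G_t^\top G_t+\varepsilon^2I)^{-1/2},\qquad Y_{t+1}=Y_t-\eta Z_t.$$
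We call this *damped* Muon if $\varepsilon>0$ and *exact* Muon if $\varepsilon=0$. The exact iteration needs every $G_t$ to have rank $d$, which holds for almost every $Y_0$ (Proposition A.2).

**Notation.** The norm $\|\cdot\|$ is the Frobenius norm, and "almost every" refers to Lebesgue measure. The NDS of $Z\neq0$ is $\mathcal S(Z)=\langle Z,\mathcal H[Z]\rangle/\|Z\|^2$. A *pairing* is an injection $\pi:[d]\to[n]$, and $\mathcal M$ is the finite set of matrices $\sum_j\pm u_{\pi(j)}v_j^\top$. Let
$$\mathcal S^\star=\max_\pi\frac1d\sum_{j=1}^d\Lambda_{\pi(j)j}.$$
If $Z^\top Z=I$, the array $(u_i^\top Zv_j)^2$ has column sums one and row sums at most one. Birkhoff's theorem therefore gives $\mathcal S^\star=\max_{Z^\top Z=I}\mathcal S(Z)$.

## 4 Main Results

### 4.1 Muon Sorts the Eigenvectors and Aligns Its Own Gradient

**Assumption 1 (Ordered Curvatures).** The entries $\Lambda_{ij}$ strictly decrease in each index, and
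$$\Lambda_{ij}+\Lambda_{kl}>\Lambda_{il}+\Lambda_{kj}\qquad\text{for } i<k,\ j<l.$$

This is a strict inverse Monge condition. It holds at any Kronecker rank if all the sequences $a_k^{(\cdot)}$ and $b_k^{(\cdot)}$ are positive and strictly decreasing. After relabeling, it therefore covers every single Kronecker product of positive definite factors with simple spectra. Write $M_j=u_jv_j^\top$ and $w_j=\Lambda_{jj}$. Under Assumption 1, $\mathcal S^\star=d^{-1}\sum_jw_j$ by Proposition A.4.

**Theorem 1 (Damped Muon).** *Under Assumption 1, there is $\gamma_0>0$, depending only on $\Lambda$, with the following property. If $0<2\varepsilon/\eta<\gamma_0$, then for almost every $Y_0$ there are signs $s_j$ such that*
$$(-1)^tG_t\to\sum_{j=1}^ds_j\sigma_jM_j,\qquad \sigma_j=\sqrt{\big(\eta^2w_j^2/4-\varepsilon^2\big)_+}.$$
*If $\Lambda$ has rank one, we may take $\gamma_0=\infty$.*

The limiting gradient is paired, it is supported on the modes with $w_j>2\varepsilon/\eta$, and its coefficients are ordered like the curvatures. This is the Gradient Alignment assumption of Wang et al., without their two-level simplification. When $\varepsilon<\eta w_1/2$, it follows that
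$$\lim_{t\to\infty}\mathcal S(Z_t)=\frac{\sum_jw_j\theta_j}{\sum_j\theta_j},\qquad \theta_j=\Big(1-\frac{4\varepsilon^2}{\eta^2w_j^2}\Big)_+ .$$
This value tends to $\mathcal S^\star$ as $\varepsilon\to0$.

Without damping, the oscillation need not be centered at $Y^\star$, so we state the result for the update.

**Theorem 2 (Exact Muon).** *Let $\varepsilon=0$. Under Assumption 1, the following hold.*

- ***Pairing.*** *Every trajectory with full-rank gradients satisfies $\sum_t\operatorname{dist}(Z_t,\mathcal M)^2<\infty$.*
- ***Sorting.*** *For almost every $Y_0$, either $\min\{\sigma_{\min}(G_t),\sigma_{\min}(G_{t+1})\}\to0$, or there are signs $s_j$ with*
$$(-1)^tZ_t\to\sum_js_jM_j,\qquad \mathcal S(Z_t)\to\mathcal S^\star .$$
*On a nonempty open set of starts, only the second alternative occurs.*

### 4.2 Without an Order, Muon Still Reaches Half of the Largest NDS

**Theorem 3.** *Let $\Lambda$ be any positive array.*

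- ***Lower bound.*** *If $0<\varepsilon<\frac\eta2\max_{ij}\Lambda_{ij}$, then for almost every $Y_0$ the NDS converges and*
$$\lim_{t\to\infty}\mathcal S(Z_t)\ge\frac12\mathcal S^\star-\frac\varepsilon\eta .$$
*For $\varepsilon=0$, the same holds for almost every $Y_0$ whose trajectory converges to a two-cycle with full-rank gradients.*
- ***Sharpness.*** *For each $\delta\in(0,1)$, there is a $3\times3$ array for which exact Muon has $\mathcal S(Z_t)\to\frac{1+\delta}2\mathcal S^\star$ on a nonempty open set of starts.*
- ***Failure of pairing.*** *There is a $7\times7$ array for which, on a nonempty open set of starts, no pairing carries more than a quarter of the squared norm of exact Muon's limiting update.*

*Both examples persist for small $\varepsilon>0$, up to errors that vanish with $\varepsilon$.*

Simultaneous diagonalization alone therefore forces a sharp update, but it does not force a paired one.

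### 4.3 Momentum Does Not Change Which Cycles Attract

**Proposition 4.** *Let $\varepsilon>0$ and $\mu\in[0,1)$, and apply the damped polar map to $B_t=\mu B_{t-1}+G_t$. The orbits with $B_{t+1}=-B_t$ have the same update directions as those of momentum-free Muon with step $\eta/(1+\mu)$. Such an orbit is linearly attracting, or has an expanding direction, exactly when its momentum-free counterpart does.*

This statement is local. It does not assert that a trajectory with momentum approaches such an orbit.

### 4.4 Proof Sketch

For exact Muon, the quantity
$$4\,\Phi\Big(\frac{Y_t+Y_{t+1}}2\Big)-\frac{\eta^2}2\langle Z_t,\mathcal H[Z_t]\rangle$$
never increases. Its second term is the curvature penalty of Wang et al., and it enters with a minus sign. This is why the dynamics favor curvature.

The limiting update is a critical point of $f(O)=\frac12\langle O,\mathcal H[O]\rangle$ under the constraint $O^\top O=I$. Damping gives the same picture after the gradient is padded with $\varepsilon I$. If the critical point has a direction of second-order ascent, the corresponding cycle has a multiplier above one, so almost every trajectory avoids it.

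Under Assumption 1, all critical points are pairings, and any inversion gives an ascent direction. For a general array, one test direction per entry bounds $\Lambda_{ij}$ by the curvature spent in row $i$ plus the curvature spent in column $j$. Summing along an optimal assignment gives the factor two.

## 5 A Case Study of Zipf Curvatures

Let $n=d\ge2$ and $\Lambda_{ij}=p_ip_j$, where $p_i\propto i^{-s}$ sums to one and $s>0$. Theorem 1 applies with any positive damping.

| Direction | NDS | Order in $d$ for fixed $s>1$ |
|---|---|---|
| Uniformly random pairing, on average | $d^{-2}$ | $d^{-2}$ |
| Muon, as $t\to\infty$ and then $\varepsilon\to0$ | $d^{-1}\sum_ip_i^2$ | $d^{-1}$ |
| Top Hessian eigenvector | $p_1^2$ | $1$ |

For $s>1$, Muon's update is flatter than the top eigenvector by a factor of order $d$. It is sharper than a random pairing by the same order.

Muon's value also increases with the imbalance. Indeed, the derivative of $\log\sum_ip_i^2$ in $s$ is $2(\mathbb E_s\log i-\mathbb E_{2s}\log i)>0$, where $\mathbb E_s$ is the mean under the Zipf law with exponent $s$. The random-pairing value does not depend on $s$. In this model, sorting is thus the reason that imbalance raises Muon's own NDS, a trend that Wang et al. observe in training.

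## 6 Conclusion

For ordered Hessians, damped Muon produces the paired gradient that Wang et al. assume, and it selects the sharpest pairing. Without an order, it still attains half of the largest orthogonal NDS, up to the damping term. The results concern deterministic quadratics and give no global rate. For exact Muon, we have not determined which pairing is selected when the gradients degenerate, nor how often that happens. Global selection with momentum or noise also remains open.

## A Proofs of Theorems 1–3

Muon commutes with orthogonal changes of basis. We therefore identify $u_iv_j^\top$ with the matrix unit $E_{ij}$, so that $\mathcal H[Y]_{ij}=\Lambda_{ij}Y_{ij}$. The proof has four steps.

- **Step 1** removes the alternating sign and introduces an energy.
- **Step 2** shows that typical limits satisfy a second-order condition.
- **Step 3** solves this condition for ordered arrays.
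- **Step 4** treats general arrays.

Propositions A.1–A.4 are proved in Appendix B.

### Step 1: Sign change and energy

Set $\gamma=2\varepsilon/\eta$ and $X_t=(-1)^t(2/\eta)G_t$. The map $Y_0\mapsto X_0$ is an affine bijection. Let $\mathcal D$ be all of $\mathbb R^{n\times d}$ if $\gamma>0$, and the matrices of rank $d$ if $\gamma=0$. For $X\in\mathcal D$, take the polar decomposition
$$\begin{pmatrix}X\\ \gamma I\end{pmatrix}=\tilde OP,\qquad P=(X^\top X+\gamma^2I)^{1/2},\qquad \tilde O=\begin{pmatrix}O\\R\end{pmatrix}=\begin{pmatrix}XP^{-1}\\ \gamma P^{-1}\end{pmatrix}.$$
When $\gamma=0$ we drop the lower blocks. Then $O_t=(-1)^tZ_t$, and Muon becomes
$$X_{t+1}=\Psi(X_t):=2\mathcal H[O_t]-X_t.\tag{1}$$

The manifold $\tilde O^\top\tilde O=I$ has tangent space $T=\{\tilde\Delta:\tilde O^\top\tilde\Delta\text{ is skew}\}$ and normal space $\{\tilde O\Sigma:\Sigma=\Sigma^\top\}$. Let $\Pi_T$ and $\Pi_N$ be the orthogonal projections, and let $\Delta$ denote the upper block of $\tilde\Delta$. The operator $L_P\tilde\Delta=\Pi_T(\tilde\Delta P)$ is symmetric on $T$, and $L_P\succeq\sigma_{\min}(P)I$. Differentiating the polar decomposition and projecting onto $T$ shows that the polar factor has derivative $L_P^{-1}\Pi_T$.

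The function $\varphi(X)=\operatorname{tr}P$ is the nuclear norm of the padded matrix. It is convex, and on $\mathcal D$ it is analytic with gradient $O$. Hence
$$\nabla^2\varphi(X)[\Xi,\Xi]=\max_{\tilde\Delta\in T}\big\{2\langle\Xi,\Delta\rangle-\operatorname{tr}(\tilde\Delta P\tilde\Delta^\top)\big\}.\tag{2}$$
For $\gamma>0$ this form is positive definite. Indeed, it vanishes only if $\binom{\Xi}{0}=\tilde O\Sigma$, and then $R\Sigma=0$ forces $\Xi=0$.

Define the energy
$$\mathcal E(X)=\tfrac12\langle X,\mathcal H^{-1}[X]\rangle-\varphi(X),\qquad\text{so that}\qquad\Psi(X)=X-2\mathcal H[\nabla\mathcal E(X)].$$

**Proposition A.1 (Energy).** *Along any trajectory in $\mathcal D$, the energy is nonincreasing and $X_t$ is bounded. If $\gamma>0$, then $X_t$ converges to a fixed point of $\Psi$. If $\gamma=0$, then*
$$\sum_t\big\|(O_{t+1}-O_t)P_{t+1}\big\|^2<\infty,\qquad\sum_t\|\operatorname{grad}f(O_t)\|^2<\infty,$$
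*where $\operatorname{grad}f(O)=\Pi_T\mathcal H[O]$.*

### Step 2: Typical limits are stable

A fixed point satisfies $X=\mathcal H[O]=OP$. There, the function $F(\tilde O)=f(O)+\gamma\operatorname{tr}R$ has Euclidean gradient $\tilde OP$, which is normal. Along a curve in the manifold with velocity $\tilde\Delta$, the symmetric part of $\tilde O^\top\tilde O''$ is $-\tilde\Delta^\top\tilde\Delta$. The second derivative of $F$ along the curve is therefore
$$q(\tilde\Delta)=\langle\Delta,\mathcal H[\Delta]\rangle-\operatorname{tr}(\tilde\Delta P\tilde\Delta^\top).\tag{3}$$
The same formula, with $P=O^\top\mathcal H[O]$, gives the Hessian at any critical point of $f$ on $O^\top O=I$. We call a fixed point *stable* if $q\le0$ on $T$.

**Proposition A.2 (Selection).** *For almost every $X_0$, the trajectory stays in $\mathcal D$ and the following hold. If $\gamma>0$, its limit is stable. If $\gamma=0$ and the even and odd subsequences have limits $X_\pm\in\mathcal D$, then $(X_++X_-)/2$ is a stable fixed point and $O_t$ converges to its polar factor.*

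**Proposition A.3 (Attraction).** *Let $Q^\top Q=I$ and $\mathcal H[Q]=QP$ with $P\succ0$. Suppose that $q$ is negative definite at $Q$. Then there is a closed ball of full-rank matrices around $QP$ that contains exactly one fixed point $X^\gamma$ for each small $\gamma\ge0$, and $X^\gamma\to QP$ as $\gamma\to0$. Trajectories started near $X^\gamma$ stay in this ball and satisfy $O_t\to O(X^\gamma)$.*

### Step 3: Ordered arrays

**Proposition A.4 (Landscape).** *Under Assumption 1, the critical points of $f$ on $O^\top O=I$ are the elements of $\mathcal M$, and all are nondegenerate. The Hessian is negative definite for the pairing $\pi(j)=j$, and it has a positive direction for every other pairing.*

**Proof of Theorem 1.** The matrices $\sum_js_j\sqrt{(w_j^2-\gamma^2)_+}\,E_{jj}$ are fixed points, which we call *sorted*. By Proposition A.2, it suffices to show that every stable fixed point is sorted.

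*Small damping.* At a stable fixed point, let $v$ be a unit eigenvector of $R$ with eigenvalue $\rho\in(0,1]$, and put $c=\sqrt{1-\rho^2}$. Since $O^\top O=I-R^2$ and $n\ge d$, there is a unit vector $u$ with $O^\top u=cv$. The matrix $\tilde\Delta=\binom{\rho uv^\top}{-cvv^\top}$ satisfies $\tilde O^\top\tilde\Delta=0$, so it is tangent. Since $Pv=(\gamma/\rho)v$, stability gives $\rho^2\min_{ij}\Lambda_{ij}\le\gamma/\rho$. Thus $R\to0$ uniformly over stable fixed points as $\gamma\to0$.

Suppose that there are unsorted stable fixed points $X^{(k)}$ with dampings $\gamma_k\to0$. Along a subsequence, $O^{(k)}\to Q$ with $Q^\top Q=I$. Then $X^{(k)}\to\mathcal H[Q]$, and $P^{(k)}$ converges to a symmetric $P$ with $\mathcal H[Q]=QP$.

Given $\Delta$ tangent at $Q$, project $\binom\Delta0$ onto the tangent space at $\tilde O^{(k)}$ and pass to the limit in (3). This gives $q(\Delta)\le0$. By Proposition A.4, $Q=\sum_js_jE_{jj}$ and $q$ is negative definite, and $P=\operatorname{Diag}(w_j)\succ0$. The sorted fixed points with these signs also converge to $QP$. The uniqueness in Proposition A.3 then makes $X^{(k)}$ sorted for large $k$, a contradiction.

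*Rank one and arbitrary $\gamma>0$.* Write $\mathcal H[O]=AOB$, where $A$ and $B$ are diagonal with strictly decreasing positive entries. At a fixed point,
$$B\,O^\top AO=X^\top O=g(X^\top X),\qquad g(x)=x/\sqrt{x+\gamma^2}.$$
The right side is symmetric, so $O^\top AO$ commutes with $B$ and is diagonal. Since $g$ is injective, $X^\top X$ and $P$ are diagonal too.

The fixed-point equation now reads $(\Lambda_{ij}-P_{jj})O_{ij}=0$. Hence each column of $O$ has at most one nonzero entry. The columns are orthogonal, so the same is true of each row. At a nonzero entry, $\Lambda_{ij}=P_{jj}=\sqrt{X_{ij}^2+\gamma^2}>\gamma$.

Let $m$ be the first index with $O_{mm}=0$. If there is none, $X$ is sorted. Otherwise all remaining nonzero entries have $i,j\ge m$, where $\Lambda_{ij}\le w_m$. If $w_m\le\gamma$, there are no such entries and $X$ is again sorted.

Suppose that $w_m>\gamma$. Let $x=O_{ml}$ and $y=O_{km}$ be the nonzero entries of row $m$ and column $m$, taken to be zero if absent. Here $k,l>m$. We show in three cases that $X$ is not stable.

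- If $x=y=0$, then $\binom{E_{mm}}0$ is tangent and has $q=w_m-\gamma>0$.
- If $y\neq0$ and $y^2\ge x^2$, rotate rows $m$ and $k$ of $O$ by an angle $\theta$, keeping $R$ fixed. Then $F$ changes by
$$\tfrac12\sin^2\theta\,\big[y^2(\Lambda_{mm}-\Lambda_{km})-x^2(\Lambda_{ml}-\Lambda_{kl})\big].$$
The bracket is positive by Assumption 1.
- If $x^2>y^2$, use the curve $(OV,V^\top RV)$, where $V$ rotates coordinates $m$ and $l$. The bracket becomes $x^2(\Lambda_{mm}-\Lambda_{ml})-y^2(\Lambda_{km}-\Lambda_{kl})$, which is again positive. ∎

**Proof of Theorem 2.** Put $e_t=\operatorname{dist}(O_t,\mathcal M)$. Nondegeneracy of the critical points and compactness give $e_t\le C\|\operatorname{grad}f(O_t)\|$. Proposition A.1 then gives $\sum_te_t^2<\infty$, which is the first claim.

Suppose that the degenerate alternative fails. Then there are times $t_k\to\infty$ of one parity with $X_{t_k}\to X_+$ and $X_{t_k+1}\to X_-=\Psi(X_+)$, both of full rank. By Proposition A.1, these limits have the same polar factor $Q$, and $Q\in\mathcal M$. Take $\Pi_T$ and $\Pi_N$ at $Q$, and define
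$$|X|=\|\Pi_TX\|+\|\Pi_N\mathcal H^{-1}[X]\|.$$
This is a norm, because $|X|=0$ implies $\langle X,\mathcal H^{-1}[X]\rangle=0$.

Choose a neighborhood $\mathcal U$ of $X_+$ such that, whenever $X_t\in\mathcal U$, the nearest point of $\mathcal M$ to both $O_t$ and $O_{t+1}$ is $Q$. We use three identities:
$$X_{t+2}-X_t=2\mathcal H[O_{t+1}-O_t],\qquad \Pi_TX_t=\Pi_T\big((O_t-Q)P_t\big),$$
$$\Pi_N(O_t-Q)=-\tfrac12Q(O_t-Q)^\top(O_t-Q).$$
For $X_t\in\mathcal U$, they yield
$$\|\Pi_N\mathcal H^{-1}[X_{t+2}-X_t]\|\le e_t^2+e_{t+1}^2,\qquad\|\Pi_TX_{t+2}\|\le C'(e_t+e_{t+1}).$$
Also $\Pi_TX_+=0$. As long as $X_{t_k},X_{t_k+2},\dots,X_t$ lie in $\mathcal U$, we therefore have
$$|X_{t+2}-X_+|\le|X_{t_k}-X_+|+\sum_{s\ge t_k}e_s^2+2C'\sup_{s\ge t_k}e_s.$$
The right side tends to zero with $k$. By induction, the iterates of this parity eventually stay in $\mathcal U$ and converge to $X_+$. The other parity converges to $X_-$.

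Propositions A.2 and A.4 now give $Q=\sum_js_jE_{jj}$ for almost every such start. Proposition A.3 provides the open set. ∎

### Step 4: General arrays

**Proof of Theorem 3.** *Lower bound.* By Proposition A.2, it suffices to consider a stable fixed point. Define the curvature spent in a row and in a column by
$$\alpha_i=\sum_l\Lambda_{il}O_{il}^2,\qquad\beta_j=\sum_k\Lambda_{kj}O_{kj}^2.$$
For $i\le n$ and $j\le d$, let $E$ be $E_{ij}$ padded with zeros to the size of $\tilde O$. The matrix $\tilde\Delta=E-\tilde OE^\top\tilde O$ is tangent. Its upper block has entries $\mathbf 1_{k=i,\,l=j}-O_{kj}O_{il}$, so
$$\langle\Delta,\mathcal H[\Delta]\rangle=\Lambda_{ij}-2\Lambda_{ij}O_{ij}^2+\sum_{k,l}\Lambda_{kl}O_{kj}^2O_{il}^2.$$
The columns of $\tilde O$ are unit vectors and $OP=\mathcal H[O]$, so
$$\operatorname{tr}(\tilde\Delta P\tilde\Delta^\top)=P_{jj}-2\Lambda_{ij}O_{ij}^2+\alpha_i.$$
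Finally, $P=O^\top\mathcal H[O]+\gamma R$ gives $P_{jj}\le\beta_j+\gamma$. Stability therefore implies
$$\Lambda_{ij}\le\alpha_i+\beta_j+\gamma.$$
In particular, $O\neq0$ because $\gamma<\max_{ij}\Lambda_{ij}$. Summing along an optimal pairing gives $d\,\mathcal S^\star\le2\langle O,\mathcal H[O]\rangle+\gamma d$. Since $\|O\|^2\le d$, we obtain $\mathcal S(O)\ge\mathcal S^\star/2-\gamma/2$.

*Sharpness.* With indices modulo $3$, take $\Lambda_{ii}=1+\delta$, $\Lambda_{i,i+1}=2$ and $\Lambda_{i,i-1}=\delta$. Then $\mathcal S^\star=2$. At $Q=I$ we have $P=(1+\delta)I$ and $q(\Delta)=-\frac\delta2\|\Delta\|^2$ for every skew $\Delta$. Proposition A.3 applies, and $\mathcal S(I)=1+\delta$.

*Failure of pairing.* We use the classical circulant weighing matrix of order $7$ and weight $4$. With indices modulo $7$, set $Q_{ii}=-\frac12$ and $Q_{i,i+s}=\frac12$ for $s\in\{1,2,4\}$, with all other entries zero. For each such $s$, rows $i$ and $i+s$ overlap exactly in columns $i+s$ and $i+2s$, with products $-\frac14$ and $\frac14$. Thus $Q$ is orthogonal. Any two columns also overlap in exactly two rows.

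Let $\Lambda$ equal $2$ on the support of $Q$ and $1$ elsewhere. Then $P=2I$, and $-q(\Delta)$ is the squared norm of $\Delta$ off the support. It remains to show that a tangent vector of the form $\Delta_{ia}=h_{ia}Q_{ia}$ is zero.

Both $\Delta Q^\top$ and $Q^\top\Delta$ are skew. If rows $i,k$ overlap in columns $a,b$, this gives
$$h_{ia}+h_{ka}=h_{ib}+h_{kb},\qquad h_{ia}+h_{ib}=h_{ka}+h_{kb}.$$
Hence $h_{ia}=h_{kb}$ and $h_{ib}=h_{ka}$. Write $h_s(i)=h_{i,i+s}$. For $s\in\{1,2,4\}$, these equalities say
$$h_s(i)=h_s(i+s),\qquad h_{2s}(i)=h_0(i+s).$$
So $h$ is constant on the support. The diagonal of $\Delta Q^\top$ vanishes, so this constant is zero.

Proposition A.3 therefore applies. Every pairing carries at most $7/4$ of $\|Q\|^2=7$. The same proposition gives both examples for small $\gamma>0$. ∎

## B Proofs of Supporting Propositions

### B.1 Proof of Proposition A.1

By (1), $\mathcal H^{-1}[X_{t+1}+X_t]=2O_t$. Convexity of $\varphi$ then gives
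$$\mathcal E(X_t)-\mathcal E(X_{t+1})=\varphi(X_{t+1})-\varphi(X_t)-\langle O_t,X_{t+1}-X_t\rangle\ge0.\tag{4}$$
Since $\varphi$ grows linearly, $\mathcal E$ is coercive. The trajectory is thus bounded, and the decrements are summable.

Let $\gamma>0$. On a ball containing the trajectory, $\varphi$ is strongly convex. Hence (4) is at least
$$c\|X_{t+1}-X_t\|^2\ge c'\|\nabla\mathcal E(X_t)\|\,\|X_{t+1}-X_t\|$$
for some $c,c'>0$. Absil et al. (2005) prove that a bounded sequence converges if a real-analytic function decreases along it by at least the last expression, and the sequence does not move when the decrease is zero. Both conditions hold here. The limit is a fixed point by continuity.

Let $\gamma=0$ and $D_t=O_{t+1}-O_t$. Then (4) equals
$$\langle D_t,X_{t+1}\rangle=\tfrac12\operatorname{tr}(D_tP_{t+1}D_t^\top).$$
As $P_t$ is bounded, $\sum_t\|D_tP_{t+1}\|^2<\infty$. Moreover,
$$2\mathcal H[O_t]=O_t(P_t+P_{t+1})+D_tP_{t+1}.$$
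The first term is normal at $O_t$, so $2\|\operatorname{grad}f(O_t)\|\le\|D_tP_{t+1}\|$. ∎

### B.2 Proof of Proposition A.2

*Part 1: Null sets.* Each component of $\mathcal D$ contains a ray $\tau X$ with $X$ of full rank, and $D\Psi(\tau X)\to-I$ as $\tau\to\infty$. The analytic function $\det D\Psi$ therefore vanishes only on a null set. Elsewhere $\Psi$ is a local diffeomorphism, so preimages of null sets are null. In particular, almost every trajectory stays in $\mathcal D$.

*Part 2: Expanding cycles are avoided.* Let $X_+$ be a fixed point of $\Psi^2$ whose orbit lies in $\mathcal D$. Suppose that $J=D\Psi^2(X_+)$ has an eigenvalue of modulus above one.

Split the space into the spectral subspace $V_u$ of such eigenvalues and its spectral complement $V_c$. Choose norms in which $J$ expands $V_u$ by at least $\lambda_2$ and has norm at most $\lambda_1$ on $V_c$, where $1<\lambda_1<\lambda_2$. Use the maximum of the two norms on the whole space. On a small open ball around $X_+$, the map $\Psi^2-J$ has Lipschitz constant below $(\lambda_2-\lambda_1)/2$.

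Consider two $\Psi^2$-orbits that stay in this ball. If their difference has a larger $V_u$ component than $V_c$ component, this remains true at every step and the difference grows exponentially, which is impossible. The points whose orbits stay in the ball thus form a Lipschitz graph over a subset of $V_c$, which is a null set.

Countably many such balls cover all expanding points $X_+$. By Part 1, almost no trajectory converges to one of these cycles.

*Part 3: The case $\gamma>0$.* Suppose that $q(\tilde\Delta)>0$ at the limit, and put $\Xi=\mathcal H[\Delta]$. By (2), $\nabla^2\mathcal E[\Xi,\Xi]\le-q(\tilde\Delta)<0$. The derivative $D\Psi$ is similar to $I-2\mathcal H^{1/2}\,\nabla^2\mathcal E\,\mathcal H^{1/2}$, so it has an eigenvalue above one. Part 2 applies.

*Part 4: The case $\gamma=0$.* Passing to the limit in (1) along both parities shows that $X_\pm=QP_\pm$ have a common polar factor $Q$. It also gives $\mathcal H[Q]=QP$ with $P=(P_++P_-)/2\succ0$. Hence $QP$ is a fixed point.

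On the tangent space at $Q$, put $K=\Pi_T\mathcal H|_T$ and $L_\pm=L_{P_\pm}$. The derivative of the polar factor gives
$$\Pi_T\,D\Psi(X_\pm)=(2KL_\pm^{-1}-I)\,\Pi_T.$$
Define the symmetric operators $C_\pm=2K^{1/2}L_\pm^{-1}K^{1/2}-I\succ-I$. Every eigenvalue of $C_-C_+$ is then an eigenvalue of $D\Psi^2(X_+)$. For $\lambda\ge1$, consider the symmetric operator
$$N(\lambda)=(I+C_+/\lambda)^{-1}+(I+C_-/\lambda)^{-1}-I.$$
If $q$ has a positive direction, then $N(1)=K^{-1/2}(L_P-K)K^{-1/2}$ has a negative eigenvalue. Since $N(\lambda)\to I$ as $\lambda\to\infty$, it is singular at some $\lambda>1$. The identity
$$(I+C_-/\lambda)\,N(\lambda)\,(I+C_+/\lambda)=I-C_-C_+/\lambda^2$$
shows that $\lambda^2>1$ is an eigenvalue of $C_-C_+$. Part 2 applies again. ∎

### B.3 Proof of Proposition A.3

Negative definiteness gives $c>0$ with $\operatorname{tr}(\Delta P\Delta^\top)\ge(1+c)\langle\Delta,\mathcal H[\Delta]\rangle$ on $T$. By (2), $\nabla^2\varphi\preceq\mathcal H^{-1}/(1+c)$ at $QP$ when $\gamma=0$. So $QP$ is a critical point of $\mathcal E$ with positive definite Hessian.

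The energy is jointly analytic in $(X,\gamma)$ near $(QP,0)$. By the implicit function theorem and continuity, for small $\gamma$ it is strongly convex on a fixed ball around $QP$, with a unique critical point $X^\gamma\to QP$. Critical points of $\mathcal E$ are exactly the fixed points of $\Psi$.

Within this ball, sufficiently low sublevel sets of $\mathcal E$ are small neighborhoods of $X^\gamma$. By continuity, $\Psi$ maps them into the ball, so by (4) they are invariant.

If $\gamma>0$, Proposition A.1 gives $X_t\to X^\gamma$. If $\gamma=0$, it shows that every limit point of $O_t$ is a critical point of $f$ near $Q$. Since $Q$ is nondegenerate, it is the only such point when the ball is small. ∎

### B.4 Proof of Proposition A.4

Let $O$ be critical, so that $\mathcal H[O]=OP$ with $P$ symmetric. Complete its columns to an orthonormal basis $o_1,\dots,o_n$. Put $D_j=\operatorname{Diag}(\Lambda_{1j},\dots,\Lambda_{nj})$ for $j\le d$, and $D_j=0$ for $j>d$. Each $D_jo_j$ lies in the range of $O$ and $P$ is symmetric, so
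$$o_j^\top(D_j-D_k)o_k=0\qquad\text{for } j<k.$$

Let $\Gamma_l=D_l-D_{l+1}$, let $W_l=\sum_{j\le l}o_jo_j^\top$, and let $N=\operatorname{Diag}(n,\dots,1)$. Multiply the last equation by $o_k^\top No_j$, write $D_j-D_k=\sum_{j\le l<k}\Gamma_l$, and sum over $j<k$. This gives
$$0=\sum_{l=1}^d\operatorname{tr}\big(W_l\Gamma_l(I-W_l)N\big)=\sum_{l=1}^d\sum_{a<b}(W_l)_{ab}^2\,\big((\Gamma_l)_{aa}-(\Gamma_l)_{bb}\big)(b-a),$$
where the second equality uses $W_l^2=W_l$.

By Assumption 1, the diagonal of $\Gamma_l$ is strictly decreasing for each $l\le d$. Hence $W_1,\dots,W_d$ are diagonal. Each $o_lo_l^\top=W_l-W_{l-1}$ is then diagonal, so $O\in\mathcal M$.

Conversely, an element $O\in\mathcal M$ with pairing $\pi$ is critical, with $P=\operatorname{Diag}(\Lambda_{\pi(j)j})$ and
$$q(\Delta)=\sum_{i,j}(\Lambda_{ij}-\Lambda_{\pi(j)j})\Delta_{ij}^2.$$
The following tangent vectors have disjoint supports and form a basis of $T$.

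- The rotation of columns $j<k$ has $q=\Lambda_{\pi(j)k}+\Lambda_{\pi(k)j}-\Lambda_{\pi(j)j}-\Lambda_{\pi(k)k}$. This is negative if $\pi(j)<\pi(k)$ and positive otherwise.
- For a row $i$ outside the range of $\pi$, the vector $E_{ij}$ has $q=\Lambda_{ij}-\Lambda_{\pi(j)j}$. This is negative if $i>\pi(j)$ and positive otherwise.

All these values are nonzero, and all are negative exactly when $\pi(j)=j$ for every $j$. ∎

### B.5 Proof of Proposition 4

Eliminating $G_t$ gives $B_{t+1}=(1+\mu)B_t-\mu B_{t-1}-\eta\mathcal H[Z_t]$. With $X_t=(-1)^t\,2(1+\mu)B_t/\eta$ and $\gamma=2(1+\mu)\varepsilon/\eta$, this becomes
$$X_{t+1}=(1+\mu)\Psi(X_t)-\mu X_{t-1}.$$
Its constant solutions are the fixed points of $\Psi$.

Since $\nabla^2\varphi\succ0$, the derivative $D\Psi=2\mathcal H\,\nabla^2\varphi-I$ is diagonalizable with real eigenvalues $\lambda>-1$. Each eigenvalue contributes the two roots of $z^2-(1+\mu)\lambda z+\mu$. This polynomial takes the values $(1+\mu)(1\mp\lambda)$ at $z=\pm1$, and its roots have product $\mu<1$. Both roots therefore lie inside the unit disk if $\lambda<1$. They are $1$ and $\mu$ if $\lambda=1$, and one exceeds $1$ if $\lambda>1$. ∎
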